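# Cyclic Causal Discovery From Finite Samples: Spurious Feedback and Its Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based methods learn nonlinear causal graphs with feedback and hidden confounders by fitting contractive mechanisms. Their guarantees concern a population score, while the score available in practice is an average over samples. For acyclic graphs with additive Gaussian noise, the Lipschitz bound makes the two agree in the limit. We ask what happens with cycles. We prove that the sample score, maximized over all contractive mechanisms, equals a residual fit with no Jacobian term plus a reward for cycles that does not depend on the data. With observational data, all single-node interventions and a small penalty, it therefore selects a strongly connected graph in which every two nodes are adjacent, whatever the data. No penalty recovers a nonempty acyclic model with standard Gaussian noise. We then show that spreading each sample over a grid cell of side $\sigma_n\to0$ restores convergence if and only if $n\sigma_n^\kappa\to\infty$. For additive Gaussian noise, $\kappa$ is the largest in-degree on a cycle, and no estimator improves on this exponent.

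## 1 Introduction

Whether a system contains feedback is among the first questions one asks about its causal structure. A recent line of work answers it by comparing the penalized likelihoods of directed graphs. NODAGS-Flow [2] represents the mechanisms by a contraction, as in invertible residual networks [3]. DCCD-CONF, due to Sethuraman and Fekri [1], adds hidden confounders in the form of correlated Gaussian noise. In both, the likelihood contains a Jacobian determinant that accounts for the loops.

Guarantees for such scores are of three kinds: (i) population results, (ii) sample results for acyclic graphs, and (iii) sample results for linear models. Results of the first kind describe the maximizers of the expected log-likelihood, assuming that the model class is rich enough to contain the truth [4, 1, 5]. Results of the second kind cover nonparametric additive noise models [6, 7], where the determinant equals one. Results of the third kind allow cycles [8] and confounders [9], but the determinant is constant across samples.

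To our knowledge, the sample score has not been analyzed when the graph is cyclic and the mechanisms are nonparametric. One might expect contractivity to suffice, since Lipschitz classes obey a uniform law of large numbers. However, on a cycle the likelihood also involves the derivatives of the mechanisms, which obey no such law.

It is classical that maximum likelihood can fail over large classes [10], and that sieves [11] or smoothing [12] can repair it. Here the failure can be computed exactly, and both its size and the smoothing needed to remove it are determined by the graph. We borrow three ideas. Spreading samples over cells is known in flow training as dequantization [13]. Prescribing gradients while barely moving a function is in the spirit of Alberti's theorem [14], although we must also preserve a graph and a spectral norm bound. Our minimax bound uses moment matching [15, 16].

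**Contributions.**

- We evaluate the sample score over the contractive class exactly, at every sample size (Theorem 2).
- We show that its maximizers contain feedback regardless of the data, and that tuning the penalty does not help (Theorem 3).
- We find the necessary and sufficient amount of dequantization for convergence to the population score (Theorem 4). For additive Gaussian noise, we prove that its exponent is optimal among all estimators (Theorem 5).

**Organization.** Section 2 defines the model and the scores. Section 3 states the results, Section 4 works through examples, and Section 5 discusses their scope. Complete proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Contractive Structural Equations

Let $G$ be a directed graph on $[d]$, $d\ge2$, with no self-loops and with $|G|$ edges. We study the model of [1],
$$X=f(X)+Z+g(Z),\qquad Z\sim\mathcal N(0,\Sigma),$$
in which the off-diagonal entries of $\Sigma$ represent confounding. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

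Fix $L\in(0,1)$, $L_z\in[0,1)$ and $B\ge4$. The class $\Theta(G)$ consists of all $\theta=(f,g,\Sigma)$ such that:

- $f$ is $C^1$, $f_i$ depends only on $x_{\mathrm{pa}(i)}$, $\|Df\|\le L$ everywhere, and $|f(0)|\le B$. We call such an $f$ *admissible* for $G$.
- $g$ is $C^1$ and acts coordinatewise, with $g(0)=0$ and $|g_i'|\le L_z$.
- $B^{-1}I\preceq\Sigma\preceq BI$.

The bound $B$ excludes collapsing variances as a cause of overfitting. The case $L_z=0$ is additive Gaussian noise.

Put $a=1/(1+L_z)$ and $b=1/(1-L_z)$. Then $\psi_i=(\mathrm{id}+g_i)^{-1}$ ranges over all $C^1$ functions with $\psi_i(0)=0$ and $a\le\psi_i'\le b$. The noise is recovered by the map $T_i(x)=\psi_i(x_i-f_i(x))$.

### 2.2 Interventions and Scores

Experiment $k\in[K]$ is a hard intervention on a set $I_k$, and leaves the nodes $U_k=[d]\setminus I_k\neq\emptyset$ untouched. The *standard design*, used in [1], is $\{\emptyset,\{1\},\dots,\{d\}\}$.

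**Assumption 1.** *Experiment $k$ yields $n$ samples from a law $P_k$ on $\mathbb R^d$ with a density and a finite second moment. All samples are independent.*

The laws $P_k$ need not come from the model. Under $\theta$, the log-density of $x_{U_k}$ given $x_{I_k}$ is $\ell_k=r_k+v_k$, where
$$r_k(\theta;x)=\log\varphi_{\Sigma_{U_kU_k}}\big(T_{U_k}(x)\big),$$
$$v_k(\theta;x)=\log\det\big(I-Df(x)_{U_kU_k}\big)+\sum_{i\in U_k}\log\psi_i'\big(x_i-f_i(x)\big).$$
Here $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. We call $r_k$ the *residual term* and $v_k$ the *volume term*.

Let $\hat P_k$ be the empirical law of experiment $k$, and write $Ph=\int h\,dP$. For $\lambda\ge0$, the population and sample scores are
$$S(G)=\sup_{\theta\in\Theta(G)}\sum_kP_k\ell_k(\theta)-\lambda|G|,\qquad \hat S_n(G)=\sup_{\theta\in\Theta(G)}\sum_k\hat P_k\ell_k(\theta)-\lambda|G|.$$
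These are the scores (9) and (10) of [1], with a deterministic graph and the full contractive class in place of a particular network. Equation (10) of [1] sums over samples, so its penalty corresponds to $\lambda/n$ here.

A *sequence of fits* is a sequence $\hat\theta_n\in\Theta(G)$ that attains the second supremum up to $o(1)$.

## 3 The Sample Score and Its Repair

### 3.1 Evaluating the Score Function

Let $\mathcal W(G)$ be the set of $d\times d$ matrices with $\|W\|\le L$ and $W_{ij}=0$ unless $j\to i$. Define the *cycle reward*
$$\beta(G)=\sum_k\beta_k(G),\qquad \beta_k(G)=\max_{W\in\mathcal W(G)}\log\det(I-W_{U_kU_k}).$$
If $U_k$ contains no directed cycle, then $\beta_k(G)=0$. If it contains one of length $m$, then weights $\pm L$ with negative product give $\beta_k(G)\ge\log(1+L^m)$.

Define also the criteria obtained by deleting the volume term:
$$R(G)=\sup_{\theta\in\Theta(G)}\sum_kP_kr_k(\theta),\qquad \hat R_n(G)=\sup_{\theta\in\Theta(G)}\sum_k\hat P_kr_k(\theta).$$

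**Theorem 2.** *Under Assumption 1, almost surely, for every $n$ and every $G$,*
$$\hat S_n(G)=\hat R_n(G)+\beta(G)+\sum_k|U_k|\log b-\lambda|G|.\tag{1}$$
*Moreover, $\hat R_n(G)\to R(G)$, and every sequence of fits satisfies $\sum_kP_kr_k(\hat\theta_n)\to R(G)$.*

If $L_z=0$ and $G$ is acyclic, this says that $\hat S_n(G)\to S(G)$. If $G$ has cycles, the determinant no longer constrains the fitted values and becomes a fixed reward.

*Proof (Sketch).* The residual term sees the values of $f$ at the samples, and the determinant sees its derivatives there. We show that these can be chosen independently. An ordinary cutoff would make $f_i$ depend on non-parents, and separate cutoffs for the $f_i$ can violate the norm bound. Flattening each coordinate first places the old and new derivatives in disjoint blocks of the Jacobian. See Appendix A.2. ∎

### 3.2 Graphs Selected by the Score

**Theorem 3.** *Let $d\ge3$, use the standard design, and let Assumption 1 hold. The following hold almost surely.*

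*(a) If $\lambda<\frac{d-1}2\log(1+L^2)$, then for every $n$, every maximizer of $\hat S_n$ has at least $d-1$ nodes on directed cycles.*

*(b) There is $\lambda_0>0$, depending only on $d$ and $L$, such that for all $\lambda<\lambda_0$ and all $n$, every maximizer of $\hat S_n$ is strongly connected and has every two nodes adjacent.*

*(c) Let $G^*$ be acyclic with at least one edge. Suppose the data come from $X=f^*(X)+Z$, where $f^*$ is admissible for $G^*$ and $|f^*(0)|\le B-\sqrt d$, and the noise variables and intervention values are independent standard Gaussians. Then for all large $n$, there is no $\lambda\ge0$ for which $G^*$ maximizes $\hat S_n$.*

For comparison, if the data come from $\Theta(G^*)$ and $\lambda>0$, Gibbs' inequality shows that every population maximizer has at most $|G^*|$ edges. Small penalties, as in (b), are the ones used in the population guarantee of [1]. Part (c) also rules out choosing $\lambda$ from the data.

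*Proof (Sketch).* Since $\hat R_n$ increases with $G$, a small penalty forces each $\beta_k$ to take its largest possible value. We solve this extremal problem in odd dimension and find that every extremal matrix joins all pairs of nodes. One of $d$ and $d-1$ is odd, which gives (b). Parts (a) and (c) compare the reward for a two-cycle with the cost of an edge. See Appendix A.3. ∎

### 3.3 Smoothing the Score Function

For a mesh $\sigma=\sigma_n$, let $m(x)=\lfloor x/\sigma\rfloor\in\mathbb Z^d$. Replace each sample $x$ by the uniform law on its cell $\sigma(m(x)+[0,1)^d)$. This turns $\hat P_k$ into a histogram $H_k$, and we set
$$\tilde S_n(G)=\sup_{\theta\in\Theta(G)}\sum_kH_k\ell_k(\theta)-\lambda|G|.$$
In stochastic gradient training, this means redrawing a sample within its cell each time it is used.

The required mesh depends on an integer $\kappa=\kappa(G)$:

- If $L_z=0$, then $\kappa$ is the largest number of parents of a node on a directed cycle contained in some $U_k$. It is $0$ if there is no such cycle.
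- If $L_z>0$, then $\kappa$ is the largest number of parents of a node in $\bigcup_kU_k$, or $1$ if that number is zero.

Parents are always counted in $G$.

**Theorem 4.** *Let $\sigma_n\to0$.*

*(a) If $n\sigma_n^\kappa\to\infty$, then under Assumption 1, $\tilde S_n(G)\to S(G)$ almost surely.*

*(b) If $n\sigma_n^\kappa$ is bounded along a subsequence and every $P_k$ is $\mathcal N(0,I)$, then for some $c>0$, $\Pr\big(\tilde S_n(G)\ge S(G)+c\big)\to1$ along that subsequence.*

In particular, suppose the candidate graphs have in-degree at most $s\ge1$ and $n\sigma_n^s\to\infty$. Since there are finitely many graphs, every maximizer of $\tilde S_n$ is eventually a maximizer of $S$, almost surely.

The histogram itself converges in $L^1$ only if $n\sigma_n^d\to\infty$ [17], whereas $\kappa\le d-1$. For a disjoint union of cycles, $n\sigma_n\to\infty$ suffices in every dimension.

*Proof (Sketch).* Fix the offset within the cells. On the resulting lattice, row $i$ of $Df$ is a table indexed only by the parents of $i$, so the class has entropy $O(\sigma^{-\kappa})$. Averaging over offsets gives (a). Below the threshold, a positive fraction of the samples are isolated in $\kappa$ coordinates, and a mechanism can expand their cells one at a time. See Appendix A.4. ∎

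The exponent $\kappa$ is not an artifact of histograms. Let $\Theta_n^\alpha(G)$ consist of the $\theta\in\Theta(G)$ for which $Df$ is $n^\alpha$-Lipschitz. Write $S_\theta(G)$ for the population score when the data come from $\theta$, with independent standard Gaussian intervention values.

**Theorem 5.** *Let $L_z=0$ and $\kappa\ge1$.*

*(a) If $0\le\alpha<\alpha'<1/\kappa$ and $\sigma_n=n^{-\alpha'}$, then $\tilde S_n(G)-S_\theta(G)\to0$ in probability, uniformly over $\theta\in\Theta_n^\alpha(G)$.*

*(b) If $\alpha>1/\kappa$, there is $\epsilon>0$ such that every sequence of estimators $V_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n^\alpha(G)}\Pr\nolimits_\theta\big(|V_n-S_\theta(G)|>\epsilon\big)\ge\tfrac12.$$

Part (b) applies to every procedure, including sieves, early stopping and held-out likelihoods. The proof is in Appendix A.5.

## 4 Examples

Throughout this section, $L_z=0$.

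**One frequency parameter suffices.** Let $W\in\mathcal W(G)$ and $f(x)=W\sin(\omega x)/\omega$, with the sine taken coordinatewise. This map is admissible. By Dirichlet's approximation theorem, there are arbitrarily large $\omega$ for which $\cos(\omega x_j)$ is as close to $1$ as we like at every coordinate of every sample. Then $f$ is nearly zero, while $Df$ is nearly $W$ at all samples. This adapts the familiar sinusoidal class of infinite VC dimension [18].

**Pure noise yields feedback and confounding.** Take $d=2$, observational data from $\mathcal N(0,I)$, and $B\ge(1-L)^{-2}$. For Lipschitz $f$, put $A=\mathbb E\,Df(X)$. Gaussian integration by parts gives
$$M:=\mathbb E\big[(X-f(X))(X-f(X))^\top\big]\succeq(I-A)(I-A)^\top.$$
Hence the residual criterion is at most
$$-\log(2\pi e)-\tfrac12\log\det M\le-\log(2\pi e)-\log(1-A_{12}A_{21}).$$
On the two-cycle it is therefore maximized exactly by $f(x)=\pm L(x_2,x_1)$ with $\Sigma=(I-A)^2$.

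By Theorem 2, the two-cycle beats the empty graph in the limit by
$$\log\frac{1+L^2}{1-L^2}-2\lambda.$$
By Arzelà–Ascoli, every sequence of fits accumulates only at these two maximizers, so the fitted noise correlation tends to $2L/(1+L^2)$ in absolute value. For $L=0.9$, independent data produce a gain of $2.25$ nats per sample and a fitted correlation of magnitude $0.994$.

**Knowing the graph does not help.** Let the truth be a linear two-cycle in $\Theta(G)$ with $0<|w_{12}|,|w_{21}|<L$, and let the design include the observational experiment. The population log-likelihood is stationary in $w_{12}$ at the truth. Its volume term is a positive multiple of $\log(1-w_{12}w_{21})$, which is not stationary. So the truth does not maximize the residual criterion, and by Theorem 2 no sequence of fits converges to it. This is Haavelmo's simultaneity bias [19], which the determinant was meant to remove.

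## 5 Discussion

Contractivity makes a cyclic model well posed, but it does not make its likelihood a consistent criterion. Over the contractive class, the determinant turns into a reward for feedback. Dequantization removes this reward, at a mesh determined by in-degrees.

Our results concern exact maximization over the whole class. A fixed network with smooth activations and bounded weights obeys the usual uniform law of large numbers, so the results do not contradict the experiments of [1]. They also do not describe which optimum gradient descent finds. Theorem 4 recovers the maximizers of the population score, and whether these equal the true graph is a separate question of identifiability. We leave open the boundary case $\alpha=1/\kappa$ of Theorem 5 and its analogue for $L_z>0$.

# Appendices

Appendix A.1 collects basic bounds. Appendices A.2–A.5 prove Theorems 2–5 in order.

## A Theory

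### A.1 Preliminaries

Constants $c$ may change from line to line, and never depend on $n$, $\sigma$ or $\theta$. We take $\sigma\le1/2$. Suprema may be restricted to a countable set that is dense for local $C^1$ convergence, so they are measurable.

We use three elementary facts.

1. For $W\in\mathcal W(G)$, every principal minor of $I-W$ lies in $[(1-L)^d,(1+L)^d]$. Hence $|v_k|\le c$, and $W\mapsto\log\det(I-W_{UU})$ is Lipschitz on the convex set $\mathcal W(G)$.
2. By the Leibniz formula, $\det(I-W_{UU})$ involves only entries on directed cycles contained in $U$. Zeroing the row or column of a node on no such cycle leaves it unchanged and does not increase $\|W\|$.
3. For fixed $x_{I_k}$, the map $x_{U_k}\mapsto T_{U_k}(x)$ is a $C^1$ diffeomorphism. So $e^{\ell_k}$ is a conditional density. By Gibbs' inequality, a parameter that generates $P_k$ maximizes $P_k\ell_k$.

Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

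**Lemma A.1.** *For laws $P,Q$ with finite second moments,*
$$\sup_\theta|(Q-P)r_k(\theta)|\le c\big(1+(P|x|^2)^{1/2}+\mathsf W_2(P,Q)\big)\mathsf W_2(P,Q).$$
*For $P=P_k$, the right side tends to zero almost surely if $Q=\hat P_k$, or if $Q=H_k$ and $\sigma\to0$.*

*Proof.* The map $T$ is $c$-Lipschitz with $|T(0)|\le c$, and $\Sigma_{U_kU_k}^{-1}\preceq BI$. Therefore
$$|r_k(\theta;x)-r_k(\theta;y)|\le c(1+|x|+|x-y|)\,|x-y|.$$
Integrate against an optimal coupling and apply Cauchy–Schwarz. Almost surely, $\hat P_k\to P_k$ weakly and in second moment, hence in $\mathsf W_2$. Finally, $\mathsf W_2(H_k,\hat P_k)\le\sqrt d\,\sigma$. ∎

### A.2 Proof of Theorem 2

**Lemma A.2.** *Let $x^1,\dots,x^N\in\mathbb R^d$ be such that any two differ in every coordinate. Let $f$ be admissible for $G$, and let $W_1,\dots,W_N\in\mathcal W(G)$. There are admissible $f^\epsilon$ with $f^\epsilon(x^s)\to f(x^s)$ and $Df^\epsilon(x^s)\to W_s$ for every $s$, as $\epsilon\to0$.*

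*Proof.* Choose $\delta\in(0,\epsilon]$ so that, for each $j$, the intervals $[x_j^s-2\delta,x_j^s+2\delta]$ are disjoint. Let $\rho_j$ be $C^1$ with $\rho_j(0)=0$ and $0\le\rho_j'\le1$. Require $\rho_j'=1$ outside these intervals and $\rho_j'=0$ within distance $\delta$ of each $x_j^s$. Then $|\rho_j(t)-t|\le4N\delta$. Put $\rho(x)=(\rho_j(x_j))_j$.

Since $\int_0^\delta dt/t=\infty$, there is a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|t\chi'(t)|\le\epsilon$. Define
$$w_i(x)=\sum_s\chi\big(|x_{\mathrm{pa}(i)}-x^s_{\mathrm{pa}(i)}|\big)\,[W_s(x-x^s)]_i,\qquad F=f\circ\rho+w.$$
Each $F_i$ depends only on $x_{\mathrm{pa}(i)}$. Also $F(x^s)=f(\rho(x^s))$ and $DF(x^s)=W_s$.

To bound $DF$ at a point $x$, let
$$C_s=\{j:|x_j-x_j^s|<\delta\},\qquad E_s=\{i:\emptyset\ne\mathrm{pa}(i)\subseteq C_s\}.$$
The sets $C_s$ are pairwise disjoint, and so are the sets $E_s$. The matrix $D(f\circ\rho)(x)$ has norm at most $L$. It vanishes on the columns in $\bigcup_sC_s$, and hence on the rows in $\bigcup_sE_s$.

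Row $i$ of $Dw(x)$ vanishes unless $i\in E_s$ for some $s$. In that case it is row $i$ of $W_s$ times a number in $[0,1]$, plus an error of length at most $\epsilon L$ from differentiating $\chi$. Row $i$ of $W_s$ is then supported in $C_s$.

So, up to an error of norm at most $\sqrt d\,\epsilon L$, the matrix $DF(x)$ consists of blocks with pairwise disjoint rows and columns, each of norm at most $L$. This gives $\|DF\|\le L(1+\sqrt d\,\epsilon)$. Moreover, $|F(0)|\le B+\sqrt d\,\delta\le B(1+\sqrt d\,\epsilon)$. Take $f^\epsilon=F/(1+\sqrt d\,\epsilon)$. ∎

*Proof of Theorem 2.* We have pointwise
$$v_k(\theta;x)\le\beta_k(G)+|U_k|\log b,\tag{2}$$
which gives "$\le$" in (1).

Almost surely, any two samples differ in every coordinate. Fix $\theta$ and apply Lemma A.2, assigning to each sample of experiment $k$ a matrix that attains $\beta_k(G)$. Next, change each $\psi_i'$ continuously within $[a,b]$, on a set of arbitrarily small length, so that it equals $b$ at the finitely many values $x_i-f_i^\epsilon(x)$. The residual terms at the samples change arbitrarily little, and the volume terms approach equality in (2). This proves (1).

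Lemma A.1 gives $\hat R_n(G)\to R(G)$. By (1) and (2), a sequence of fits satisfies $\sum_k\hat P_kr_k(\hat\theta_n)\ge\hat R_n(G)-o(1)$. The last claim follows from Lemma A.1 again. ∎

### A.3 Proof of Theorem 3

**Lemma A.3.** *Let $m=2p+1\ge3$. Among real $m\times m$ matrices with zero diagonal and $\|W\|\le L$,*
$$\max\det(I-W)=\Big(1+\frac{pL^2}{p+1}\Big)^{p+1}.$$
*The graph of every maximizer is strongly connected and has every two nodes adjacent.*

*Proof.* Set aside one real eigenvalue $t$. Group the others into $p$ pairs $(\zeta,\zeta')$, each either real or complex conjugate. For each pair,
$$0<(1-\zeta)(1-\zeta')\le1+L^2-(\zeta+\zeta').$$
Since $\operatorname{tr}W=0$, these $p$ upper bounds and $1-t$ sum to $p+1+pL^2$. The AM–GM inequality gives the stated upper bound.

Put $h=L^2/(2p+2)$. Equality holds exactly when $t=-2ph$ and every pair has $\zeta+\zeta'=2h$ and $\zeta\zeta'=L^2$. To attain it, let $u=m^{-1/2}(1,\dots,1)^\top$. Let $A$ be skew-symmetric, with $Au=0$, and orthogonal on the even-dimensional space $u^\perp$. Then
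$$W=h(I-m\,uu^\top)+\sqrt{L^2-h^2}\,A$$
has zero diagonal, norm $L$, and the required eigenvalues.

Now let $W$ be any maximizer. Since $h<L$, its $2p$ paired eigenvalues have modulus $L$. In a complex Schur form of $W$, a diagonal entry of modulus $L\ge\|W\|$ forces the rest of its row and column to vanish. So the Schur form is diagonal, and $W$ is normal.

Its symmetric part therefore has eigenvalue $h$ with multiplicity $2p$, and eigenvalue $-2ph$ once. That is,
$$\tfrac12(W+W^\top)=h(I-m\,yy^\top)$$
for a real unit vector $y$. The zero diagonal forces $y_i^2=1/m$. Hence $W_{ij}+W_{ji}=\pm2h\neq0$ for all $i\ne j$.

If the graph were not strongly connected, $W$ would be block triangular after a permutation. A normal block triangular matrix is block diagonal, as one sees by comparing the traces of the first diagonal blocks of $WW^\top$ and $W^\top W$. This contradicts the adjacency of all pairs. ∎

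*Proof of Theorem 3.* Both $\hat R_n$ and the $\beta_k$ are nondecreasing when edges are added. Put $\Lambda=\log(1+L^2)$. Any two given nodes are both untouched in exactly $d-1$ experiments.

(a) Suppose that $i$ and $j$ lie on no cycle of $G$, and add the edges $i\to j$ and $j\to i$. When $i,j\in U_k$, take a matrix attaining $\beta_k(G)$, zero its rows and columns $i,j$, and set $W_{ij}=-W_{ji}=L$. The norm remains at most $L$, and the determinant is multiplied by $1+L^2$. By (1), the score rises by at least $(d-1)\Lambda-2\lambda>0$.

(b) Let $G_{\rm c}$ be the complete directed graph. Let $\Delta$ be the least positive value of $\beta(G_{\rm c})-\beta(G)$, and put $\lambda_0=\Delta/(d(d-1))$. For $\lambda<\lambda_0$, comparison with $G_{\rm c}$ in (1) shows that a maximizer $G$ has $\beta(G)=\beta(G_{\rm c})$. Hence $\beta_k(G)=\beta_k(G_{\rm c})$ for every $k$.

If $d$ is odd, apply Lemma A.3 to the observational experiment. If $d$ is even, apply it to each $[d]\setminus\{l\}$, and note that every pair of nodes lies in one of these sets.

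(c) On $\Theta(G^*)$ the determinant is $1$, so $v_k\ge|U_k|\log a$. Gibbs' inequality gives
$$R(G^*)\le\sum_k|U_k|\big(-\tfrac12\log(2\pi e)-\log a\big).$$
Equality is attained by $f=f^*$, $\psi_i(t)=at$ and $\Sigma=a^2I$.

Let $\bar S$ be the limit of (1). Form $G^+$ by adding the reverse of one edge of $G^*$. Then
$$\bar S(G^+)-\bar S(G^*)\ge(d-1)\Lambda-\lambda.$$

Next let $i$ be the first node with a parent in a topological order of $G^*$. Its parents are roots, so they are independent standard Gaussians in every experiment. The Gaussian Poincaré inequality gives $s^2:=\operatorname{Var}f_i^*(X)\le L^2$.

Form $G^-$ by deleting the edges into $i$. In the parameter above, replace $f_i^*$ by its mean and $\Sigma_{ii}$ by $a^2(1+s^2)$. The result lies in $\Theta(G^-)$, because the mean is within $\sqrt d$ of $f_i^*(0)$. The residual criterion drops by $\frac12\log(1+s^2)$ in each of the $d$ experiments with $i\in U_k$. Hence
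$$\bar S(G^-)-\bar S(G^*)\ge\lambda-d\Lambda/2.$$

Adding the two bounds shows that, for every $\lambda\ge0$, one of the two differences is at least $(d-2)\Lambda/4>0$. The errors $\hat S_n-\bar S=\hat R_n-R$ tend to zero and do not depend on $\lambda$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Fix $k$ and drop it from the notation. It suffices to show that $\sup_\theta|(H-P)\ell(\theta)|\to0$. Lemma A.1 handles the residual term.

Let $\bar H=\mathbb EH$, whose density is the cellwise average of that of $P$. Then
$$\sup_\theta|(\bar H-P)v(\theta)|\le c\|\bar H-P\|_1\to0,\tag{3}$$
where the limit follows by approximating the density in $L^1$ by continuous functions of compact support.

Put $Y_n=\sup_\theta|(H-\bar H)v(\theta)|$. We claim that for all $M\ge1$ and $\epsilon>0$,
$$\mathbb EY_n\le c\,P(|x|_\infty>M)+c\,\epsilon+c_{M,\epsilon}(n\sigma^\kappa)^{-1/2},\tag{4}$$
with constants independent of $P$.

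Let $E$ be the union of the cells that meet $[-M,M]^d$. The other cells contribute at most the first term of (4). For an offset $u\in[0,1)^d$, put $x^u=\sigma(m(x)+u)$. For every bounded measurable $F$,
$$(H-\bar H)(1_EF)=\int_{[0,1)^d}(\hat P-P)\big[1_E(x)F(x^u)\big]\,du.\tag{5}$$
We bound the entropy of each summand of $v$ at a fixed offset.

*The determinant.* Only the rows of nodes on cycles in $U$ matter. For such a node $i$, the vector $\nabla f_i(x^u)$ depends on $x\in E$ only through $m(x)_{\mathrm{pa}(i)}$, which takes at most $c_M\sigma^{-\kappa}$ values. So the function
$$x\mapsto1_E(x)\log\det\big(I-Df(x^u)_{UU}\big)$$
is determined by at most $c_M\sigma^{-\kappa}$ numbers in $[-1,1]$. By Facts 1 and 2, it depends on them in a $c$-Lipschitz way for the supremum norms. As $f$ varies, these functions therefore have an $\epsilon$-net of log-cardinality at most $c_{M,\epsilon}\sigma^{-\kappa}$.

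*The noise maps.* These terms vanish if $L_z=0$. Otherwise, since $f_i$ does not depend on $x_i$, we may first integrate (5) over $u_i$. This replaces the $i$-th term by
$$1_E(x)\,h_i\big(\sigma m_i(x)-f_i(x^u)\big),\qquad h_i(t)=\frac1\sigma\int_t^{t+\sigma}\log\psi_i'(s)\,ds.$$
The function $\sigma h_i$ is bounded and $c$-Lipschitz, and its argument stays in an interval depending only on $M$.

Uniformly bounded, uniformly Lipschitz functions on a fixed cube in $\mathbb R^s$ have $\delta$-nets of log-cardinality $O(\delta^{-\max(s,1)})$ in the supremum norm [20]. Apply this to $\sigma h_i$ and to $f_i$, with $\delta$ a small multiple of $\epsilon\sigma$. We again obtain an $\epsilon$-net of log-cardinality at most $c_{M,\epsilon}\sigma^{-\kappa}$.

For a uniformly bounded class with an $\epsilon$-net of size $N$, Hoeffding's maximal inequality gives
$$\mathbb E\sup_F|(\hat P-P)F|\le2\epsilon+c\sqrt{\log(2N)/n}.$$
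Moving the supremum inside the integral in (5) now proves (4).

Let $n\to\infty$, then $\epsilon\to0$ and $M\to\infty$. This gives $\mathbb EY_n\to0$. Changing one sample changes $Y_n$ by at most $c/n$. McDiarmid's inequality and the Borel–Cantelli lemma give $Y_n\to0$ almost surely. ∎

**Part (b).** We work along the subsequence, so necessarily $\kappa\ge1$. The parameter $\theta_0=(0,0,I)$ generates the data, so it attains the supremum in $S(G)$, and its volume term is zero.

We construct data-dependent parameters with $\Sigma=I$ and $\sup_y|T(y)-y|\le c\sigma$. Their residual terms differ from those of $\theta_0$ by at most $c\sigma(1+|y|)$. By Lemma A.1, it is enough to bound $\sum_kH_kv_k$ below by a positive constant.

Each construction uses an experiment $k_0$, a set $J$ of $\kappa$ coordinates, and a fixed $C^1$ function $\eta$ supported in $[-D,D]^J$, with $D\ge1$ an integer. Call a sample $x$ *isolated* if $|m_J(x)-m_J(x')|_\infty>2D$ for every other sample $x'$ of any experiment. Let $\mathcal X$ be the set of isolated samples of experiment $k_0$. The functions
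$$\eta_x(y)=\sigma\,\eta\big(y_J/\sigma-m_J(x)\big),\qquad x\in\mathcal X,$$
have disjoint supports, and each vanishes near the cells of all other samples.

A given sample is isolated with probability at least $\big(1-((4D+1)\sigma)^\kappa\big)^{Kn}$. For large $n$ this is at least some $2c_0>0$. Moving one sample changes $|\mathcal X|$ by at most $1+2(4D+1)^\kappa$. By McDiarmid's inequality, $|\mathcal X|\ge c_0n$ with probability tending to one.

Below, $\gamma>0$ is a constant small enough for the parameter to lie in $\Theta(G)$ for large $n$. Unspecified $f_l$ are zero, and unspecified $\psi_l$ are the identity.

*Case 1: $L_z=0$.* Choose a node $i$ with $\kappa$ parents that lies on a cycle in $U_{k_0}$. Let $\Gamma$ be a shortest such cycle through $i$, let $j$ precede $i$ on $\Gamma$, and put $J=\mathrm{pa}(i)$. By minimality, $J\cap\Gamma=\{j\}$.

For each edge $l\to l'$ of $\Gamma$ with $l'\ne i$, set
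$$f_{l'}(y)=-\frac{\gamma\sigma}{\pi}\cos(\pi y_l/\sigma).\tag{6}$$
Take $\eta(u)=u_j$ on $[0,1]^J$, and set $f_i=\gamma\sum_{x\in\mathcal X}\pm\eta_x$. The only possible cycle in the support of $Df$ is $\Gamma$. So the determinant in experiment $k$ is $1$ unless $\Gamma\subseteq U_k$, in which case it is
$$1-\partial_jf_i(y)\prod_{l\in\Gamma\setminus\{j\}}\gamma\sin(\pi y_l/\sigma).\tag{7}$$

Each sine has constant sign on a cell. Choose the signs in $f_i$ so that (7) equals $1+\gamma^{|\Gamma|}\prod_l|\sin(\pi y_l/\sigma)|$ on the cell of every $x\in\mathcal X$. On all other sample cells it equals $1$. Each $x\in\mathcal X$ thus contributes the same positive constant divided by $n$, and every other sample contributes zero.

*Case 2: $L_z>0$ and some $i\in U_{k_0}$ has $\kappa$ parents.* Put $J=\mathrm{pa}(i)$. Take $\eta=1$ on $[0,1]^J$ with $|\nabla\eta|\le L$, and set
$$f_i=\sum_{x\in\mathcal X}e_x\eta_x,\qquad \psi_i'(t)=1+\tau\gamma\sin(\pi t/\sigma),$$
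where $e_x\in\{0,1\}$, $\tau=\pm1$ and $\gamma\le1/2$. Put $e_x=0$ for samples outside $\mathcal X$. All determinants equal $1$.

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the average of $\log\psi_i'(y_i-f_i(y))$ over the cell of a sample $x$ is at least
$$\tfrac2\pi\tau\gamma(-1)^{m_i(x)+e_x}-\gamma^2.$$
Consider the samples from experiments with $i\in U_k$. Choose $\tau$ so that the linear terms of those outside $\mathcal X$ have a nonnegative sum. Then choose the $e_x$ so that the remaining linear terms are positive. This gives $\sum_kH_kv_k\ge2c_0\gamma/\pi-K\gamma^2$. Since $c_0$ does not depend on $\gamma$, this is positive for small $\gamma$.

*Case 3: $L_z>0$ and no node of $\bigcup_kU_k$ has a parent.* Here $\kappa=1$. Choose $i\in U_{k_0}$, put $J=\{i\}$, and take $\eta(u)=u$ on $[0,1]$. Set
$$\psi_i(t)=t+\gamma\sum_{x\in\mathcal X}\big(\eta_x(t)-\eta_x(0)\big).$$
Then $\sum_kH_kv_k\ge c_0\log(1+\gamma)$. ∎

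### A.5 Proof of Theorem 5

**Part (a).** Each $P_k$ is the image of $\mathcal N(0,I_d)$ under a $c$-Lipschitz map whose value at $0$ is bounded by $c$. So the second moments are uniformly bounded. Also, $\mathsf W_2(\hat P_k,P_k)$ is at most $c$ times the corresponding distance for a standard Gaussian sample. Hence Lemma A.1 and (4) give convergence uniformly in $\theta$.

The density $p_k$ satisfies $|\nabla\log p_k(x)|\le c(1+|x|+n^\alpha)$ almost everywhere. The $L^1$ Poincaré inequality on each cell gives
$$\|\bar H_k-P_k\|_1\le c\sigma\|\nabla p_k\|_1\le c\,n^{\alpha-\alpha'}.$$
So (3) is uniform as well. ∎

**Part (b).** We build two priors that give different scores but asymptotically indistinguishable data.

*Construction.* Choose $\alpha'\in(1/\kappa,\alpha)$ and put $\sigma=1/\lceil n^{\alpha'}\rceil$. Take $i,j,J,\Gamma$ and the mechanisms (6) from Case 1 above, with $\Sigma=I$ and $f_l=0$ off $\Gamma$.

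Tile $[0,1)^J$ by cubes $Q=\sigma(m_Q+[0,1)^J)$, and call $\{y:y_J\in Q\}$ the *slab* over $Q$. Fix a nonzero $\eta\in C_c^\infty((0,1)^J)$ and set
$$f_i(y)=\gamma\sigma\sum_Qt_Q\,\eta(y_J/\sigma-m_Q),\qquad t_Q\in[-1,1].$$
For small fixed $\gamma$ and large $n$, the map $f$ is admissible and $Df$ is $(c/\sigma)$-Lipschitz. So the parameter lies in $\Theta_n^\alpha(G)$.

If $\Gamma\subseteq U_k$, then by (7) the determinant on the slab over $Q$ is $1-t_Q\,\omega(y/\sigma)$, where
$$\omega(u)=\gamma^{|\Gamma|}\,\partial_j\eta(u_J\bmod1)\prod_{l\in\Gamma\setminus\{j\}}\sin(\pi u_l).$$
Outside the slabs, and in the other experiments, it is $1$. The function $\omega$ is not identically zero, and we may assume $|\omega|\le1/2$. It has period $1$ in the coordinates of $J$ and period $2$ in the others.

*The scores separate.* Let $\Psi(t)$ be the mean of $(1-t\omega)\log(1-t\omega)$ over a period. Let $K'\ge1$ be the number of experiments with $\Gamma\subseteq U_k$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^J$.

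The generating parameter attains the supremum in $S_\theta(G)$, and its expected residual term does not depend on $(t_Q)$. Since $|f|\le c\sigma$, the Gaussian factor of each density is within $c\sigma$ in $L^1$ of $\varphi_I$. In turn, $\varphi_I$ is within $c\sigma$ of its average over the period boxes of $\omega(\cdot/\sigma)$. Hence, uniformly in $(t_Q)$,
$$S_\theta(G)=\mathrm{const}+K'\sum_Q\nu(Q)\Psi(t_Q)+O(\sigma).\tag{8}$$

The expansion $(1-s)\log(1-s)=-s+\sum_{r\ge2}s^r/(r(r-1))$ shows that every Taylor coefficient of $\Psi$ of even order $r\ge2$ is positive. So $\Psi$ is not a polynomial.

Fix an integer $q'$, to be chosen below. By the Hahn–Banach and Riesz theorems, some finite signed measure on $[-1,1]$ annihilates the polynomials of degree at most $q'$ but not $\Psi$. Normalizing its positive and negative parts gives probability measures $\mu_0,\mu_1$ with equal moments up to order $q'$ and $\mu_0\Psi\ne\mu_1\Psi$.

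Draw the $t_Q$ independently, either all from $\mu_0$ or all from $\mu_1$. Since $\max_Q\nu(Q)\to0$, Chebyshev's inequality shows that (8) converges in probability to different constants under the two priors.

*The data do not separate.* On the slab over $Q$, each density $p_k$ depends on $(t_{Q'})$ only through $t_Q$. Outside the slabs, it does not depend on them at all. Its total mass is one, so the mass of each slab is independent of $t_Q$. That mass lies between $\sigma^\kappa/c$ and $c\sigma^\kappa$.

Consequently, the assignment of samples to slabs is independent of $(t_Q)$ and has the same law under both priors. Given this assignment, the contents of different slabs are independent, and the samples outside the slabs have the same law under both priors.

Since $\alpha'\kappa>1$, we can fix an integer $q$ with $n(n\sigma^\kappa)^q\to0$. The probability that some slab contains more than $q$ samples is at most
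$$\sigma^{-\kappa}(cKn\sigma^\kappa)^{q+1}\to0.$$

On a slab, the density extends to an entire function of $t=t_Q$. For complex $|t|\le1/\sigma$, the shift $f_i$ is bounded by $c$ and the determinant by $c/\sigma$. So the density has modulus at most $c\sigma^{-1}e^{-|y|^2/4}$. After division by the mass of the slab, its $L^1$ norm on the slab is at most $c/\sigma$.

The joint conditional density of at most $q$ samples in one slab therefore has $L^1$ norm at most $(c/\sigma)^q$ on this disc. By Cauchy's estimate, its $r$-th Taylor coefficient in $t$ has $L^1$ norm at most $c^q\sigma^{r-q}$. Because the moments match, its mixtures over $\mu_0$ and $\mu_1$ differ in $L^1$ by at most
$$2\sum_{r>q'}c^q\sigma^{r-q}\le4c^q\sigma^{q'+1-q}.$$

At most $Kn$ slabs are occupied. Choose $q'$ so that $n\sigma^{q'+1-q}\to0$. Then the total variation distance between the two laws of the data tends to zero.

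Finally, let $\epsilon$ be a quarter of the distance between the two limits of (8). Comparing $V_n$ with their midpoint defines a test between the priors. Its two error probabilities sum to at least $1-o(1)$. Outside an event of vanishing probability, an error implies $|V_n-S_\theta(G)|>\epsilon$. This proves the claim. ∎
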